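\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\operatorname{Risk}}
\title{A second-moment proof that spatial prediction-risk rankings can be unidentified}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Shirota showed that two mechanisms for sampling a Gaussian field can share their observation law and conditional inclusion probabilities while ranking two fixed predictors oppositely. We give a short proof of the full theorem from a reflection symmetry and one second moment. It needs no integration by parts, Fourier analysis or Gaussian regression, and it treats all noise levels at once.
\end{abstract}

\section{Introduction}
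Under preferential sampling, the choice of sites carries information about the field to be predicted \citep{diggle2010}. \citet{shirota2026} proved that the data need not reveal whether adjusting for this choice helps or harms. In his example, two of four sites are sampled from a known Gaussian field. Along a family of mechanisms, the observation law and the conditional inclusion probabilities stay fixed, but the risk difference between two predictors changes sign.

The difficulty is to show that a tilt of the sampling probabilities which is invisible in the data still moves the posterior mean. Shirota's proof, the only earlier one we know, uses a tilt whose conditional mean vanishes on all six pairs. It computes a vector of conditional moments by integration by parts, uses the Fourier transform to show that this vector survives convolution with the noise, and passes to the field by Gaussian regression. We observe that only four pairs require cancellation and that none of them contains both sites 2 and 3. The tilt is therefore free to change the second moment of those two sites. Centered independent noise has no effect on that moment, and the three steps are replaced by the positivity of the integral of a square.

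Models for incomplete data that fit equally well but predict differently are familiar \citep{little1993,molenberghs2008}, as is the inability to estimate the association of variables never observed together \citep{rubin1974}. Adding a product of compactly supported odd functions to a normal density, so as to preserve its marginals, is a classical device; see the example of E.~Nelson in \citet[Chapter III]{feller1971}. From \citet{shirota2026} we keep the form of the mechanisms, division by the Gaussian density, the posterior calculation, and the use of continuity at a site. What is new here is the choice of tilt and the moment argument for strict positivity. That argument also gives a lower bound on the risk gap and applies to non-Gaussian fields.

\section{Sampling model and risk}
Consider a jointly measurable centered Gaussian field $Z$ on $[0,1]$ whose covariance $k$ is continuous. The target is the path $T=Z(\cdot)\in L^2[0,1]$, for which $\E\|T\|^2=\int_0^1k(v,v)\,dv<\infty$. Fix distinct sites $a_1,\dots,a_4$ and put $X_i=Z(a_i)$. We assume that the covariance matrix $K$ of $X$ is positive definite, and denote the density of $X$ by $\phi_K$. The measurements are $Y_i=X_i+\epsilon_i$, where the $\epsilon_i$ are $N(0,\tau^2)$, independent of each other and of $Z$. For a pair $r$ of indices, $Y_r$ denotes the corresponding two coordinates of $Y$, and similarly for other vectors.

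A mechanism $q$ selects a pair $R$ with $P_q(R=r\mid Z,\epsilon)=q_r(X)$, and the data are $(R,Y_R)$. The symbols $P$ and $\E$ without a subscript refer to the law of $(Z,\epsilon)$. For positive $q$, the tower property and Bayes' formula give
\begin{equation}\label{eq:bayes}
 P_q(R=r\mid Y_r)=\E[q_r(X)\mid Y_r],\qquad
 \E_q[T\mid R=r,Y_r]=\frac{\E[Tq_r(X)\mid Y_r]}{\E[q_r(X)\mid Y_r]}.
\end{equation}
A square-integrable predictor $f$ has risk $\Risk_q(f)=\E_q\|T-f_R(Y_R)\|^2$. Since the posterior mean $\mu_q=\E_q[T\mid R,Y_R]$ is an orthogonal projection,
\begin{equation}\label{eq:risk}
 \Risk_q(f)=\E_q\|T-\mu_q\|^2+\E_q\|\mu_q-f_R(Y_R)\|^2.
\end{equation}
To compare two fixed predictors $I$ and $J$, write
\[
 d_r=J_r-I_r,\qquad A_q=\E_q\|d_R\|^2,\qquad
 \Delta_q=\Risk_q(I)-\Risk_q(J).
\]

\section{Equal observation laws and reversed rankings}
Attach to the six pairs the signs
\[
 s_{12}=s_{34}=1,\qquad s_{13}=s_{24}=-1,\qquad s_{14}=s_{23}=0.
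\]
The following is Theorem 1 of \citet{shirota2026}. A subscript $t$ on $P$ or $\E$ stands for $q^t$.

\begin{theorem}\label{thm:main}
In the model of Section 2, let $0\leq\tau<\infty$ and $0<\kappa<1$. One can choose $h\in C_c^\infty(\mathbb R^4)$ with $|h|\leq1$ so that
\[
 q^t_r(X)=\{1+t\kappa s_rh(X)\}/6,\qquad -1\leq t\leq1,
\]
are mechanisms with $q^t_r\geq(1-\kappa)/6$, with $P_t(i\in R\mid X)=1/2$ for each $i$, and with
\begin{equation}\label{eq:observed}
 P_t(R=r,Y_r\in dy)=P(Y_r\in dy)/6.
\end{equation}
Moreover, for some $A_\tau\in(0,\infty)$ and all $t$, the predictors $I_r=\E[T\mid Y_r]$ and $J_r=\E_1[T\mid R=r,Y_r]$ satisfy
\begin{equation}\label{eq:ranking}
 \E_t[T\mid R=r,Y_r]=I_r+td_r,\qquad
 A_{q^t}=A_\tau,\qquad \Delta_{q^t}=(2t-1)A_\tau.
\end{equation}
Thus $q^{-1}$ and $q^1$ give the same law to the data, while $\Delta_{q^{-1}}=-3A_\tau<0<A_\tau=\Delta_{q^1}$.
\end{theorem}

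\begin{proof}
Let $\beta$ be the standard bump on $\mathbb R^4$, equal to $\exp\{-1/(1-|x|^2)\}$ for $|x|<1$ and zero elsewhere. With $c=\min_{|x|\leq1}\phi_K(x)>0$, set
\begin{equation}\label{eq:tilt}
 h(x)=c\,x_2x_3\,\beta(x)/\phi_K(x).
\end{equation}
Then $h\in C_c^\infty(\mathbb R^4)$ and $|h|\leq1$, so $q^t_r\geq(1-\kappa)/6$. The six signs sum to zero, as do the three signs at each site. Hence the $q^t_r$ sum to one and each site has conditional inclusion probability $1/2$.

A pair $r$ with $s_r\neq0$ omits an index $j\in\{2,3\}$. For every Borel set $B\subset\mathbb R^2$,
\[
 \E[h(X)\mathbf 1\{Y_r\in B\}]
 =c\int x_2x_3\,\beta(x)\,P(x_r+\epsilon_r\in B)\,dx=0,
\]
because the integrand is odd in $x_j$. So $\E[q^t_r(X)\mid Y_r]=1/6$, which also holds trivially when $s_r=0$. Now \eqref{eq:bayes} gives \eqref{eq:observed} and
\[
 \E_t[T\mid R=r,Y_r]=I_r+t\kappa s_r\E[Th(X)\mid Y_r].
\]
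Taking $t=1$ shows that $d_r=\kappa s_r\E[Th(X)\mid Y_r]$. By \eqref{eq:observed}, $A_{q^t}$ equals $A_\tau:=\frac16\sum_r\E\|d_r\|^2$ for every $t$, and $A_\tau\leq\E\|T\|^2$ by Jensen's inequality. By \eqref{eq:risk}, $\Delta_{q^t}=t^2A_\tau-(t-1)^2A_\tau$. This proves \eqref{eq:ranking}.

To see that $A_\tau>0$, multiply $d_{12}$ by the observed value $Y_2$. The tower property and Fubini's theorem give, in $L^2[0,1]$,
\begin{equation}\label{eq:test}
 \E[Y_2d_{12}]=\kappa m,\qquad\text{where}\quad m(v)=\E[Z(v)\,Y_2\,h(X)].
\end{equation}
The function $m$ is continuous, since $Z$ is mean-square continuous and $Y_2h(X)$ is square integrable. As $\epsilon_2$ is centered and independent of $X$,
\begin{equation}\label{eq:square}
 m(a_3)=\E[X_3X_2\,h(X)]=c\int(x_2x_3)^2\beta(x)\,dx>0.
\end{equation}
So $m\neq0$ in $L^2[0,1]$. By \eqref{eq:test}, $d_{12}$ is not almost surely zero, and $A_\tau>0$.
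\end{proof}

The proof shows what the tilt does. Given $R=12$, the expectation of $X_2X_3$ is $K_{23}+t\kappa m(a_3)$. The data cannot reveal this change because site 3 is then unobserved, but the best prediction near site 3 must respond to it. The only pair that measures both sites is $23$, and its selection probability is not tilted.

\section{Weaker assumptions and a lower bound}
No property peculiar to normal distributions was used, and \eqref{eq:test} is quantitative. We record the consequence, which is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:general}
Let $Z$ be any jointly measurable, mean-square continuous field on $[0,1]$ with finite second moments. Suppose that $X$ has a density $p$ with $p\geq c>0$ on the unit ball, and let $\epsilon$ be any centered square-integrable vector independent of $Z$. Put $h=cx_2x_3\beta/p$ on the ball and $h=0$ elsewhere. Then all conclusions of Theorem~\ref{thm:main} hold, except possibly the smoothness of $h$. The common value $A$ of $A_{q^t}$ satisfies
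\begin{equation}\label{eq:bound}
 A\geq\frac{\kappa^2\|m\|^2}{6(\E X_2^2+\E\epsilon_2^2)},
\end{equation}
where $m(v)=\E[Z(v)X_2h(X)]$ is nonzero in $L^2[0,1]$ and depends neither on $\kappa$ nor on the noise law.
\end{proposition}
\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with $p$ in place of $\phi_K$. The two expressions for $m$ agree because $\epsilon_2$ is centered and independent of $Z$. The Cauchy--Schwarz inequality in \eqref{eq:test} gives $\kappa^2\|m\|^2\leq\E Y_2^2\;\E\|d_{12}\|^2\leq6A\,\E Y_2^2$.
\end{proof}

\noindent\textit{Remark.} The tilt of \citet{shirota2026} satisfies $\E[h(X)\mid X_r]=0$ for all six pairs. This forces $\E[X_iX_jh(X)]=0$ for all $i,j$, so \eqref{eq:square} is unavailable for it. The theorem does not require that extra cancellation. If it is wanted, multiply \eqref{eq:tilt} by $x_1$ and use $Y_1Y_2$ in place of $Y_2$ in \eqref{eq:test}. Every pair then omits a coordinate in which $h\phi_K$ is odd, and \eqref{eq:square} becomes $c\int(x_1x_2x_3)^2\beta(x)\,dx>0$.

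\section{Scope and consequences}
Theorem~\ref{thm:main} has the same hypotheses and conclusions as the original, including the smoothness and compact support of $h$. The single function \eqref{eq:tilt} serves for every $\kappa$ and every finite $\tau$, and $\tau=0$ needs no separate treatment. Shirota's statistical conclusion follows as before: a rule that chooses between $I$ and $J$ from independent replicates of $(R,Y_R)$ has the same distribution at $t=-1$ and $t=1$, so its two error probabilities sum to one.

For a fixed Gaussian field and fixed sites, \eqref{eq:bound} bounds $A_\tau$ below by a positive multiple of $\kappa^2/(K_{22}+\tau^2)$. The multiple may be small, and the bound tends to zero as the noise grows. Like the original theorem, it does not show that the loss from a wrong ranking is large in applications.

\paragraph{Data and code availability.}
The arguments rely on neither data nor computation.

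\begingroup
\raggedright
\endgroup
\end{document}
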